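\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\LL}{\mathbb L}\newcommand{\bA}{\mathbf A}
\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\ev}{\operatorname{ev}}
\newcommand{\Ext}{\operatorname{Ext}}\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\FF}{\mathcal F}\newcommand{\Om}{\mathcal U}\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{Injectivity of moment classes in information cohomology:\\ a short proof by degenerating laws}
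\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the Boolean information structure of $n\ge2$ variables whose alphabets are finite and have at least two letters each. Lazovskiy, Kazantsev and Stasenko proved that, for all $k\ge0$ and $m\ge1$, taking moments of self-information embeds the cohomology $H^k(S,\LL^{(m)})$ of forms of degree $m$ in formal logarithms into the cohomology $H^k(S,\FF_\Pi)$ with measurable coefficients. We give a short self-contained proof of this theorem. Along explicit degenerating laws, one first derivative of the homogenized moment of a form $g$ has $g$ itself as its leading term. An alternating sum over $2^m$ such laws cancels the top-degree coboundaries and isolates a coefficient of $g$. As in the original result, the functions that make up a coboundary need no regularity.
\end{abstract}

\section{Introduction}\label{sec:intro}

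Information cohomology was introduced by Baudot and Bennequin \cite{BB} and developed by Vigneaux \cite{V}. Its basic example is the Shannon entropy, a class of degree one with coefficients in the module $\FF_\Pi$ of measurable functions of the law. Classes of higher degree can be obtained from higher moments. Let $V$ be the space with basis $\lambda_T$, $\varnothing\ne T\subseteq[n]=\{1,\dots,n\}$. For $g\in\Sym^mV$ and a law $P$ of $(X_1,\dots,X_n)$, let $\ev_\Pi(g)(P)$ be the expectation of $g$ when each $\lambda_T$ is replaced by the self-information $-\log P_T(X_T)$. Doing the same for each subfamily of the variables gives a morphism of modules $\ev_\Pi:\LL^{(m)}\to\FF_\Pi$. The purpose of this paper is to give a simpler proof of the following theorem of Lazovskiy, Kazantsev and Stasenko.

\begin{Theorem}[{\cite[Theorem~1.1]{LKS}}]\label{thm:A}
Let $S$ be the Boolean structure of $n\ge2$ variables with finite alphabets $\cY_i$, $|\cY_i|\ge2$. For every $k\ge0$ and every $m\ge1$, the morphism $\ev_\Pi$ induces an injection
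\[
H^k(S,\LL^{(m)})\longrightarrow H^k(S,\FF_\Pi).
\]
\end{Theorem}

The difficulty lies in degree $k=n$. There the coboundaries correspond to the functions
\begin{equation}\label{eq:dec}
\Phi(P)=\sum_{i\in[n]}\ \sum_{a:\,P_i(a)>0}P_i(a)\,\varphi_i\big(P|_{X_i=a}\big)+\sum_{i\in[n]}\psi_i\big(P_{[n]\setminus i}\big)
\end{equation}
with measurable $\varphi_i,\psi_i$. Call $\Phi$ \emph{local} if it has this form on the strictly positive laws, with no condition at all on $\varphi_i,\psi_i$. The formal counterpart is the subspace $R_m\subseteq\Sym^mV$ defined in \eqref{eq:Rm}.

\begin{Corollary}[{\cite[Corollary~1.2]{LKS}}]\label{cor:B}
Under the hypotheses of Theorem~\ref{thm:A}, these conditions on $g\in\Sym^mV$ are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $g\in R_m$;
\item $\ev_\Pi(g)$ has the form \eqref{eq:dec} on the set of all laws;
\item $\ev_\Pi(g)$ is local.
\end{enumerate}
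\end{Corollary}

The only earlier proof known to us is that of \cite{LKS}. It lifts differential operators to difference operators by completing a group algebra, proves the algebraic independence of logarithms by monodromy, and then shows, through a triangular system at a product law and a further induction, that the constraints obtained span the annihilator of $R_m$. It also quotes from a separate work \cite{sep} a reduced complex, a formula for the top group, a concentration theorem and a description of that annihilator. We need neither those steps nor the annihilator, and we prove the other three quoted facts. Apart from calculus, we use only projective resolutions, the long exact sequence of $\Ext$, and the K\"unneth formula $H(C\otimes C')=H(C)\otimes H(C')$ for complexes of vector spaces \cite{W}.

\paragraph{Idea of the proof.} Extend the moment of $g$ homogeneously to positive measures, and differentiate it with respect to the mass of one fixed outcome $o$. The result is $g$, evaluated at the logarithms of the marginal masses $z_T$ of $o$, plus terms with fewer logarithms and bounded coefficients. The same derivative removes from \eqref{eq:dec} all conditionings on events that do not contain $o$. If the $z_T$ are taken as parameters, each remaining term involves only the $z_T$ with $i\in T$, or only those with $i\notin T$, for some $i$. Putting $z_T=\eps^{u_T}$ and letting $\eps\to0$ transfers this property to the monomials of $g$. An explicit identity then places $g$ in $R_m$.

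\paragraph{Earlier ideas.} The passage to unnormalized laws and their slices is taken from \cite{LKS}. So is the use of finite differences against arbitrary summands, which is standard for sums of ridge functions \cite{P}. The variables $t_T$ and the essential tuples below are a rewriting of the cube model and the essential multisets of \cite{sep}. Proposition~\ref{prop:red} and Theorem~\ref{thm:conc} are results of that work; we know it only through \cite[\S2]{LKS}, and our proofs of them may overlap with the original ones. The substitution $z_T=\eps^{u_T}$ is the usual logarithmic limit of tropical geometry \cite{Vi}. For $m=2$, Lemma~\ref{lem:rho} is analogous to the expression of a variance by squared differences, familiar from unbiased estimation \cite{H}.

\paragraph{Organization.} Section~\ref{sec:formal} contains the algebra, and Section~\ref{sec:fun} the definition of the functional module. The limit argument is in Section~\ref{sec:top}. Section~\ref{sec:all} completes the proofs and gives two further consequences, and Section~\ref{sec:open} says what remains open.

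\section{Notation and the formal cohomology}\label{sec:formal}

We fix $n\ge2$ and finite sets $\cY_i$ with $|\cY_i|\ge2$. The objects of $S$ are the subsets $y\subseteq[n]$. Let $\bA(y)$ be the real algebra with basis $b_U$, $U\subseteq y$, and product $b_Ub_{U'}=b_{U\cup U'}$. A \emph{module} $G$ is a family of $\bA(y)$-modules $G(y)$ with functorial $\bA(y')$-linear maps $\iota:G(y')\to G(y)$ for $y'\subseteq y$. Exactness is tested at each $y$. The module $\R_S$ has the value $\R$ everywhere, all $b_U$ and $\iota$ being the identity, and $H^k(S,G)=\Ext^k(\R_S,G)$. We abbreviate
\[
b_i=b_{\{i\}},\qquad e_i=1-b_i,\qquad \tilde e_A=\prod_{i\in A}e_i .
\]

\subsection{The formal modules}
Let $W(y)$ have the basis $t_T$, $T\subseteq y$, the empty set included. With $b_Ut_T=t_{T\cup U}$ and the obvious inclusions, $W$ is a module. The kernel of the morphism $W\to\R_S$, $t_T\mapsto1$, has at $y$ the basis
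\[
\lambda_T=t_\varnothing-t_T\quad(\varnothing\ne T\subseteq y),\qquad\text{and}\qquad b_U\lambda_T=\lambda_{T\cup U}-\lambda_U\quad(\lambda_\varnothing=0).
\]
Denote this space by $V_y$, so that $V=V_{[n]}$. The formal modules are $\LL^{(m)}(y)=\Sym^mV_y$. On symmetric and tensor powers, $b_U$ acts on all factors at once. Set
\begin{equation}\label{eq:Rm}
R_m=\sum_ib_i\Sym^mV+\sum_i\Sym^mV_{[n]\setminus i}.
\end{equation}

We always regard $g\in\Sym^mV_y$ as a polynomial in the variables $t_T$: the notation $g(u)$ means the value at $t_T=u_T$, and $\partial_T=\partial/\partial t_T$. Adding one constant to all the variables does not change $g$, so
\begin{equation}\label{eq:shift}
\sum_T\partial_Tg=0.
\end{equation}
For a tuple $\chi=(T_1,\dots,T_m)$ of subsets of $y$, with $m\ge2$ and repetitions allowed, put
\[
\partial_\chi g=\partial_{T_1}\cdots\partial_{T_m}g\in\R,\qquad
\rho_\chi=-\tfrac12\,(t_{T_2}-t_{T_1})^2\prod_{j=3}^m(t_{T_j}-t_{T_1})\in\Sym^mV_y .
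\]
A tuple of subsets of $[n]$ is \emph{essential} if $\bigcup_jT_j=[n]$ and $\bigcap_jT_j=\varnothing$.

\begin{Lemma}[expansion in differences]\label{lem:rho}
For $m\ge2$ and $g\in\Sym^mV_y$,
\begin{equation}\label{eq:rho}
g=\frac1{m!}\sum_\chi(\partial_\chi g)\,\rho_\chi ,
\end{equation}
where $\chi$ runs over all $m$-tuples of subsets of $y$. Consequently, for $m\ge2$:
\begin{enumerate}[label=(\alph*),nosep]
\item if $g\in\Sym^mV$ and $\partial_\chi g=0$ for all essential $\chi$, then $g\in R_m$;
\item $\LL^{(m)}$ is a direct summand of the module $W^{\otimes m}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The polynomial $-\frac12(s_2-s_1)^2\prod_{j\ge3}(s_j-s_1)$ is $s_1\cdots s_m$ plus terms each of which omits some $s_j$. Substitute $s_j=t_{T_j}$. A term omitting $s_j$ contributes zero to the right side of \eqref{eq:rho}, as we see by summing over $T_j$ first and using \eqref{eq:shift}. What is left is $\frac1{m!}\sum_\chi(\partial_\chi g)\,t_{T_1}\cdots t_{T_m}$, which is $g$ by Taylor's formula.

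(a) If $\chi$ is not essential, some $i$ lies in all the $T_j$ or in none. In the first case $\rho_\chi=b_i\rho_\chi$, and in the second $\rho_\chi\in\Sym^mV_{[n]\setminus i}$. So all terms of \eqref{eq:rho} lie in $R_m$.

(b) The usual symmetrization $g\mapsto\frac1{m!}\sum_\chi(\partial_\chi g)\,t_{T_1}\otimes\dots\otimes t_{T_m}$ and the map $t_{T_1}\otimes\dots\otimes t_{T_m}\mapsto\rho_\chi$ commute with $\iota$ and with the substitutions $t_T\mapsto t_{T\cup U}$. By \eqref{eq:rho} their composite is the identity of $\LL^{(m)}$.
\end{proof}

\subsection{Cohomology}

\begin{Proposition}[reduced complex]\label{prop:red}
Naturally in the module $G$, the groups $H^k(S,G)$ are the cohomology groups of
\[
C^k(G)=\bigoplus_{A\subseteq[n],\ |A|=k}\tilde e_AG(A),\qquad
(\delta f)_A=\sum_j(-1)^{j-1}e_{a_j}\,\iota f_{A\setminus a_j}\quad(A=\{a_1<a_2<\cdots\}).
\]
In particular,
\begin{equation}\label{eq:top}
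H^n(S,G)\cong G([n])\Big/\sum_i\big(b_iG([n])+\iota G([n]\setminus i)\big),\qquad H^n(S,\LL^{(m)})\cong\Sym^mV/R_m .
\end{equation}
\end{Proposition}
\begin{proof}
Define a submodule $M_A$ of $\bA$ by $M_A(y)=\tilde e_A\bA(y)$ for $y\supseteq A$ and $M_A(y)=0$ otherwise. Evaluation at $\tilde e_A\in M_A(A)$ identifies $\Hom(M_A,G)$ with $\tilde e_AG(A)$; the inverse takes $f$ to $\alpha\mapsto\alpha\,\iota f$. As $\tilde e_A$ is idempotent, this functor is exact, so $M_A$ is projective.

Form the Koszul complex with $\bigoplus_{|A|=k}M_A$ in degree $k$, using the inclusions $M_A\subseteq M_{A\setminus a_j}$ with signs $(-1)^{j-1}$. Its value at $y$ is the tensor product over $i\in y$ of the two-term complexes $\R e_i\hookrightarrow\bA(\{i\})$, each of which resolves $\R$ through $b_i\mapsto1$. By the K\"unneth formula it is a projective resolution of $\R_S$. Applying $\Hom(-,G)$ gives $C^\bullet(G)$.

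Finally, $\tilde e_{[n]}$ projects $G([n])$ onto $C^n(G)$ with kernel $\sum_ib_iG([n])$, and it maps $\sum_i\iota G([n]\setminus i)$ onto $\delta C^{n-1}(G)$. This gives \eqref{eq:top}.
\end{proof}

\begin{Theorem}[concentration]\label{thm:conc}
If $m\ge2$, then $H^k(S,\LL^{(m)})=0$ for $k\ne n$. The group $H^k(S,\LL^{(1)})$ is zero for $k\ne1$, and for $k=1$ it is the line spanned by the class of $(\lambda_{\{i\}})_i$.
\end{Theorem}
\begin{proof}
An $m$-tuple of subsets of $y$ is a $0$--$1$ matrix with rows indexed by $y$ and with $m$ columns. Reading it by rows, we get $W^{\otimes m}(y)=\bigotimes_{i\in y}E$, where $E$ is the space with basis $\{0,1\}^m$. Let $\omega_0,\omega_1\in E$ be the basis vectors given by the two constant rows. Then $\iota$ inserts $\omega_0$ in each new factor, and $b_i$ acts on the $i$-th factor by the map $\beta$ that sends all basis vectors to $\omega_1$. Hence $C^\bullet(W^{\otimes m})$ is the $n$-th tensor power of the complex
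\[
\R\longrightarrow(1-\beta)E,\qquad1\mapsto\omega_0-\omega_1,
\]
placed in degrees $0$ and $1$. This map is injective for $m\ge1$ and bijective for $m=1$. By the K\"unneth formula, $W^{\otimes m}$ has no cohomology outside degree $n$, and $W$ has none at all.

For $m\ge2$ apply Lemma~\ref{lem:rho}(b). For $m=1$ the exact sequence $0\to\LL^{(1)}\to W\to\R_S\to0$ gives $H^k(S,\LL^{(1)})\cong H^{k-1}(S,\R_S)$. The $e_i$ act on $\R_S$ by zero, so $C^\bullet(\R_S)$ is $\R$ in degree $0$. The connecting map takes $1$ to the class of $\delta t_\varnothing=(\lambda_{\{i\}})_i$.
\end{proof}

\section{The module of functions of the law}\label{sec:fun}

\begin{Definition}[the module $\FF_\Pi$ and the moment map, \cite{V,LKS}]
The space $\FF_\Pi(y)$ consists of the real Borel functions on the simplex of all laws on $\prod_{i\in y}\cY_i$. Its module structure is
\[
(\iota\psi)(P)=\psi(P_{y'}),\qquad(b_U\varphi)(P)=\sum_{a:\,P_U(a)>0}P_U(a)\,\varphi(P|_{X_U=a}),
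\]
where $P_U$ denotes the marginal on $U$. Writing $c_T$ for the restriction of an outcome $c$ to $T$, we put
\[
\ev_\Pi(g)(P)=\sum_{c:\,P(c)>0}P(c)\,g\big((\log P_T(c_T))_{T\subseteq y}\big),\qquad g\in\LL^{(m)}(y).
\]
Here $t_\varnothing$ receives the value $0$, so $\lambda_T$ receives the value $-\log P_T(c_T)$, as in the introduction.
\end{Definition}

\begin{Lemma}[{\cite[Lemma~3.4]{LKS}}]\label{lem:ev}
The map $\ev_\Pi:\LL^{(m)}\to\FF_\Pi$ is a morphism.
\end{Lemma}
\begin{proof}
The function $\ev_\Pi(g)$ is continuous on the laws with a given support, hence Borel. Compatibility with $\iota$ is immediate. If $P(c)>0$ and $a=c_U$, then
\[
\log(P|_{X_U=a})_T(c_T)=\log P_{T\cup U}(c_{T\cup U})-\log P_U(a).
\]
The last term is the same for all $T$ and does not affect the value of $g$. Averaging over $c$ gives $b_U\ev_\Pi(g)=\ev_\Pi(b_Ug)$.
\end{proof}

\section{Injectivity in degree \texorpdfstring{$n$}{n}}\label{sec:top}

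\begin{Proposition}[local moments]\label{prop:main}
Let $m\ge2$ and $g\in\Sym^mV$. If $\ev_\Pi(g)$ is local, then $\partial_\chi g=0$ for every essential $m$-tuple $\chi$, and $g\in R_m$.
\end{Proposition}

\paragraph{Plan.} In \S\ref{ss:lim} we recover values of $g$ from a derivative of its moment. In \S\ref{ss:can} we find an alternating sum of such derivatives that vanishes for local functions. Its limit will be $\partial_\chi g$.

\paragraph{Notation for this section.}
\begin{itemize}[leftmargin=2em]
\item $\cY=\prod_i\cY_i$ is the set of cells, and $\Om=(0,\infty)^{\cY}$. For $x\in\R^{\cY}$ let $N=\sum_cx_c$ and $q_{T,c}(x)=\sum_{c':\,c'_T=c_T}x_{c'}$. For $x\in\Om$ let $\ell_c(x)=(\log q_{T,c}(x))_{T\subseteq[n]}$.
\item $B_{i,a}x=(x_c)_{c:\,c_i=a}$ is a slice of $x$, and $B_ix$ is obtained from $x$ by summing over $c_i$.
\item One letter of each alphabet is named $0$. The cell $(0,\dots,0)$ is $o$, and $\mathbf 1_o\in\R^{\cY}$ is its indicator.
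\item For a smooth function $\Phi$ of the positive law, we define two functions on $\Om$:
\[
\widehat\Phi(x)=N\,\Phi(x/N),\qquad D\Phi=\partial\widehat\Phi/\partial x_o .
\]
\end{itemize}

\subsection{Degenerating laws}\label{ss:lim}
Let $d_i\in\R^{\cY_i}$ be the point mass at $0$, and let $r_i\in\R^{\cY_i}$ be the uniform law on the nonempty set $\cY_i\setminus\{0\}$. For $T\subseteq[n]$ define $v_T\in\R^{\cY}$ by
\[
v_T(c)=\prod_{i\in T}(d_i-r_i)(c_i)\ \prod_{i\notin T}r_i(c_i).
\]
The vector $d_i-r_i$ has sum $0$ and takes the value $1$ at the letter $0$. The vector $r_i$ has sum $1$ and takes the value $0$ there. Therefore
\begin{equation}\label{eq:v}
B_iv_T=0\ \ (i\in T),\qquad B_{i,0}v_T=0\ \ (i\notin T),\qquad
q_{U,o}(v_T)=\begin{cases}1,&U=T,\\0,&U\ne T.\end{cases}
\end{equation}
For example, for two binary variables $\sum_Tz_Tv_T$ is the table
\[
\begin{pmatrix}z_{12}&z_1-z_{12}\\ z_2-z_{12}&z_\varnothing-z_1-z_2+z_{12}\end{pmatrix}.
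\]
Call a family of nonnegative integers $u=(u_T)_{T\subseteq[n]}$ \emph{increasing} if $u_T<u_{T'}$ whenever $T\subsetneq T'$, and put
\[
x(u,\eps)=\sum_T\eps^{u_T}v_T .
\]

\begin{Lemma}[the leading term]\label{lem:lim}
Let $u$ be increasing. Then $x(u,\eps)\in\Om$ for all small $\eps>0$. For $g\in\Sym^mV$, $m\ge1$, and $\Phi=\ev_\Pi(g)$,
\[
D\Phi\big(x(u,\eps)\big)=g(u)\,(\log\eps)^m+O\big(|\log\eps|^{m-1}\big)\qquad(\eps\to0).
\]
\end{Lemma}
\begin{proof}
Fix a cell $c$ and let $Z=\{i:c_i=0\}$. Then $v_T(c)=0$ unless $T\supseteq Z$, and $v_Z(c)>0$. So
\[
x(u,\eps)_c=\eps^{u_Z}\big(v_Z(c)+O(\eps)\big).
\]
This proves positivity. Since $x_c\le q_{T,c}(x)\le N$ on $\Om$, it also shows that $\ell_c(x(u,\eps))=O(|\log\eps|)$.

Adding $\log N$ to all variables does not change $g$, so $\widehat\Phi(x)=\sum_cx_c\,g(\ell_c(x))$ on $\Om$. Differentiation gives
\[
D\Phi(x)=g\big(\ell_o(x)\big)+\sum_c\ \sum_{T:\,c_T=o_T}\frac{x_c}{q_{T,c}(x)}\,(\partial_Tg)\big(\ell_c(x)\big).
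\]
Take $x=x(u,\eps)$. By \eqref{eq:v} we have $q_{T,o}(x)=\eps^{u_T}$, so the first term is $g(u)(\log\eps)^m$. In the other terms the fractions lie in $(0,1]$, and $\partial_Tg$ is homogeneous of degree $m-1$.
\end{proof}

\subsection{An alternating sum that cancels local functions}\label{ss:can}
Given $\chi=(T_1,\dots,T_m)$ and $J\subseteq[m]$, put
\[
u^J_T=(m+1)\,|T|+\#\{j\in J:\ T_j=T\}.
\]
The second summand lies between $0$ and $m$, so every $u^J$ is increasing.

\begin{Lemma}[cancellation]\label{lem:can}
If $\Phi$ is smooth and local and $\chi$ is essential, then for all small $\eps>0$
\begin{equation}\label{eq:can}
\sum_{J\subseteq[m]}(-1)^{m-|J|}\,D\Phi\big(x(u^J,\eps)\big)=0.
\end{equation}
\end{Lemma}
\begin{proof}
For $P=x/N$, the slice $B_{i,a}x$ determines $NP_i(a)$ and $P|_{X_i=a}$, while $B_ix$ determines $N$ and $P_{[n]\setminus i}$. Thus, by \eqref{eq:dec}, $\widehat\Phi(x)$ is a sum of terms each depending on a single $B_{i,a}x$ or a single $B_ix$. Fix $\eta>0$. Adding $\eta\mathbf 1_o$ to $x$ leaves all slices with $a\ne0$ unchanged. So there are functions $f_i,f_i'$, depending on $\eta$, such that
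\begin{equation}\label{eq:quot}
\frac{\widehat\Phi(x+\eta\mathbf 1_o)-\widehat\Phi(x)}{\eta}=\sum_if_i(B_{i,0}x)+\sum_if'_i(B_ix)\qquad(x\in\Om).
\end{equation}

Fix $\eps$ so small that all the points $x^J=x(u^J,\eps)$ lie in $\Om$. For $j\notin J$, the difference $x^{J\cup\{j\}}-x^J$ is a multiple of $v_{T_j}$. Let $i\in[n]$. As $\chi$ is essential, there is $j$ with $i\notin T_j$. By \eqref{eq:v}, $B_{i,0}x^{J\cup\{j\}}=B_{i,0}x^J$ for all $J\not\ni j$, so the terms of $\sum_J(-1)^{m-|J|}f_i(B_{i,0}x^J)$ cancel in pairs. There is also $j$ with $i\in T_j$, and it pairs off the terms of $\sum_J(-1)^{m-|J|}f'_i(B_ix^J)$ in the same way. Hence the alternating sum of the left side of \eqref{eq:quot} over the points $x^J$ is zero for every $\eta>0$. Let $\eta\to0$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\chi$ be essential. Apply \eqref{eq:can} to $\Phi=\ev_\Pi(g)$, divide by $(\log\eps)^m$ and let $\eps\to0$. Lemma~\ref{lem:lim} gives
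\[
\sum_{J\subseteq[m]}(-1)^{m-|J|}g(u^J)=0.
\]
The left side is the $m$-fold difference of $g$ with unit steps in the variables $t_{T_1},\dots,t_{T_m}$. Since $g$ has degree $m$, it equals $\partial_\chi g$. By Lemma~\ref{lem:rho}(a), $g\in R_m$.
\end{proof}

\section{All degrees; moments}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Theorem~\ref{thm:conc} leaves two cases. Let $k=n$ and $m\ge2$. By \eqref{eq:top}, a class in the kernel is represented by some $g\in\Sym^mV$ with $\ev_\Pi(g)$ of the form \eqref{eq:dec}. Proposition~\ref{prop:main} gives $g\in R_m$, so the class is zero.

Let $k=m=1$. The generator $(\lambda_{\{i\}})_i$ goes to the family of entropies $(H(P_i))_i$, which is nonzero because $|\cY_i|\ge2$. The space $C^0(\FF_\Pi)=\FF_\Pi(\varnothing)$ consists of constants, and each $e_i$ kills constants. So there is no nonzero coboundary in degree one.
\end{proof}

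\begin{proof}[Proof of Corollary~\ref{cor:B}]
Lemma~\ref{lem:ev} gives (i)$\Rightarrow$(ii), and (iii) is a restriction of (ii). For $m\ge2$, (iii)$\Rightarrow$(i) is Proposition~\ref{prop:main}. For $m=1$, (i) always holds: $V/R_1=H^n(S,\LL^{(1)})=0$ by Theorem~\ref{thm:conc}, since $n\ge2$.
\end{proof}

\begin{Remark}
Measurability played no part. The proof of Theorem~\ref{thm:A} applies without change to the module of all functions of the law, and to the module $\FF$ of all functions of laws with box support used in \cite[Definition~3.1]{LKS}.
\end{Remark}

\subsection{Terms of lower order}
The proof of Proposition~\ref{prop:main} looks only at the coefficient of $(\log\eps)^m$. Its conclusion therefore holds as soon as $\ev_\Pi(g)+\Psi$ is local for some smooth $\Psi$ with
\begin{equation}\label{eq:small}
D\Psi\big(x(u,\eps)\big)=O\big(|\log\eps|^{m-1}\big)\quad\text{for every increasing }u.
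\end{equation}
This yields two statements that are not in \cite{LKS}.

\begin{Proposition}\label{prop:more}
Under the hypotheses of Theorem~\ref{thm:A}:
\begin{enumerate}[label=(\alph*),nosep]
\item the map $\bigoplus_{m\ge2}H^n(S,\LL^{(m)})\to H^n(S,\FF_\Pi)$ is injective, and $H^n(S,\FF_\Pi)$ has infinite dimension;
\item the varentropy $\ev_\Pi(\lambda_{[n]}^2)-H^2$, where $H=\ev_\Pi(\lambda_{[n]})$ is the joint entropy, is not local.
\end{enumerate}
\end{Proposition}
\begin{proof}
(a) Suppose that $\sum_{j=2}^m\ev_\Pi(g_j)$ is local, with $g_j\in\Sym^jV$. By Lemma~\ref{lem:lim} the terms with $j<m$ satisfy \eqref{eq:small}, so $g_m\in R_m$. Then $\ev_\Pi(g_m)$ is local; subtract it and repeat. This proves injectivity. For $m\ge2$ the tuple $\chi=([n],\varnothing,\dots,\varnothing)$ is essential and $\partial_\chi\lambda_{[n]}^m=-m!$. By Proposition~\ref{prop:main}, $\ev_\Pi(\lambda_{[n]}^m)$ is not local, so each summand is nonzero.

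(b) From $\widehat{H^2}=(\widehat H)^2/N$ we get $D(H^2)=2H\,DH-H^2$, with $H$ evaluated at $x/N$. As $H$ is bounded, Lemma~\ref{lem:lim} shows that $\Psi=-H^2$ satisfies \eqref{eq:small} for $m=2$. If the varentropy were local, we would get $\partial_\chi\lambda_{[n]}^2=0$ for $\chi=([n],\varnothing)$, whereas this number is $-2$.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}[leftmargin=2em]
\item The second question of \cite[\S6]{LKS} asks for a proof, for measurable coefficients, with neither a product law nor finite differences. The product law has been removed here, but Lemma~\ref{lem:can} still uses elementary differences. Can they be avoided as well?
\item The limit used above does not detect $H^2$. Which products of moments are local? Neither this question nor the computation of the whole group $H^n(S,\FF_\Pi)$ is settled here.
\end{enumerate}

\begin{thebibliography}{9}
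\bibitem{sep} The separate work on the modules $\LL^{(m)}$ that is reference~2 of \cite{LKS}, as quoted in \cite[\S2]{LKS}. It is cited here for attribution only.
\end{thebibliography}

\end{document}
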